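# Logical Width Bounds the Cost of Inference on Affine Probabilistic Programs with Few Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control-data separation splits a probabilistic program into control flows, and condition propagation attaches a logical condition to each flow. We show that these conditions bound the cost of Bayesian inference. Write them as disjunctions of cubes, each with a bounded number of linear inequalities. The *width* is the size of the largest irredundant set of these cubes.

Consider loop-free programs with affine arithmetic, a fixed number of real variables, and densities and weights that satisfy a regularity condition. We compute the evidence $Z>0$ deterministically to relative error $\varepsilon$. We also construct an exact posterior sampler, in real arithmetic, that aborts with probability at most $\varepsilon$. The time is polynomial in the program size, the width, $1/\varepsilon$ and $\log(1/Z)$, however many flows there are. The result extends, by unrolling, to while loops with exponential tails and weights at most one. Under standard complexity assumptions, it fails if the number of variables is unbounded, if squaring is allowed, or if the conditions of different flows are merged.

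## 1. Introduction

**Probabilistic Programs.** A probabilistic program describes a statistical model by random draws and observations. Inference asks for samples from the posterior and for the *evidence* $Z$, the total weight of all runs. Program 1 is a noisy switching system observed through windows. It has $2^n$ control flows, and narrow windows make $Z$ exponentially small.

```
x := x0;                                          // Program 1
for t = 1..n {
  if (x < c[t]) then x := a[t]*x else x := b[t]*x - 1;
  u ~ unif(0,1);  x := x + u;
  observe(lo[t] <= x <= hi[t]); }                 // inside [0,R]
```

**Two Challenges.** Hasuo et al. [1] address rare observations by combining control-data separation [2] with condition propagation [3]. Their sampler picks a flow and pushes the observations backwards along it. It discards the flow if the result is false, and otherwise runs a particle filter.

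Their case for the benefit of logic is experimental, and two sources of exponential cost remain. Flows are explored one at a time, and their convergence bound degrades with the number of flows. Moreover, the particle filter can need exponentially many particles on a single flow, even after exact propagation (Example 15).

This leaves a basic question: *does simple logic guarantee cheap inference?* A condition records only where a likelihood may be nonzero, so it is not evident that it should.

**Main Result.** We answer yes for affine programs with a fixed number of variables and regular weights (Definition 2). The measure of logical simplicity is the *width*. When each flow condition has boundedly many inequalities, the width is at most the largest number of flow conditions at one location none of which is implied by the disjunction of the others. It does not depend on any probability in the program.

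Theorem 6 gives certified bounds on $Z$ and an exact sampler for such programs without loops. The time is polynomial in the size, the width, $1/\varepsilon$ and $\log(1/Z)$. Program 1 has width $O(R+1)$, whatever its coefficients and windows are. The proof combines two ideas.

**Idea 1: Thinning Control Flows Backwards.** At each location we keep a short weighted list of flows whose total likelihood approximates that of all flows, at every state. A flow is retained according to its *share*, the largest fraction of the total that it contributes at any state. This is the sensitivity sampling of Langberg and Schulman [4]. Keeping small samples inside a dynamic program is also the approach of [5, 6].

**Idea 2: Logic Bounds the Total Share.** The lists are short if the shares have a small sum. For indicator functions, Brakensiek and Guruswami [7] showed that irredundancy governs how far a sum can be thinned. With continuous draws, a likelihood can vary exponentially inside its condition, so a flow can dominate at a state where every condition holds. Our main technical result, Theorem 7, says that the total share is nevertheless polynomial in the width. Its proof uses a geometric Ramsey theorem [8] and a volume argument.

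**Earlier Work.** Path-based analyses obtain guaranteed bounds by summing over flows [9, 10]. Bit blasting [11] and polynomial templates [12] avoid that enumeration, but come with no polynomial bound for relative error. A single flow with uniform draws defines a polytope, whose volume has a randomized approximation scheme [13]. Deterministic schemes are known for counting knapsack solutions [14] and for several monotone convex bodies [15, 16, 17].

These schemes rely on convexity or monotonicity of the whole problem, and Program 1 has neither. We know of no earlier general criterion that gives relative error in polynomial time for programs with continuous draws and exponentially many flows.

**Contributions and Organization.** Section 2 defines the language and the width. Section 3 gives the algorithm, its extension to while loops, and a randomized counterpart for discrete programs over any data domain. Section 4 gives classes of small width and hardness results. Longer proofs are in Appendix A. Our polynomials have large degree, and we make no claim of practical speed.

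**Notations.** The number $d$ of variables and the cube size $F$ are fixed. Constants and degrees of polynomials may depend on them. We write $x[i\mapsto u]$ for $x$ with its $i$-th coordinate replaced by $u$. A linear inequality may be strict or weak.

## 2. Affine Programs and Their Width

### 2.1. Affine pCFGs

**Definition 1 (order).** A function $f\ge0$ has *order $s$* on a convex set $W$ if it vanishes outside $W$ and
$$f((1-t)x+tz)\ge(1-t)^s f(x)\qquad(x,z\in W,\ 0\le t<1).$$

This is a form of the measure contraction property [18]. Constants have order $0$. The $s$-th power of a nonnegative concave function has order $s$. If $\ln f$ is $\lambda$-Lipschitz on $W$, then $f$ has order $\lambda\operatorname{diam}W$, so log-concavity is not required. Orders add under products.

**Definition 2 (affine pCFG).** An *affine probabilistic control flow graph* $\Gamma$ is a finite acyclic graph with an initial location, a rational initial state $x_0\in\mathbb R^d$, and a final location. Every non-final location has one or two outgoing transitions. Each transition $e$ carries a command, with an operator $K_e$:

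- an *assignment* $x:=A(x)$ with $A$ rational affine, where $K_ef=f\circ A$;
- a *draw* $x_i\sim\mathrm{unif}(0,1)$, where $K_ef(x)=\int_0^1f(x[i\mapsto u])\,du$;
- a *weight* $w$ with a *guard* $G$, a conjunction of rational linear inequalities, where $K_ef=wf$.

Weights are *regular*: for a given integer $s$, the function $w$ has order $s$ on $G$, is at most $2^s$, and is $2^s$-Lipschitz on $G$. It can be evaluated at rational points to $p$ bits in polynomial time.

Each location $l$ has a closed bounded rational box $B_l$. The initial box contains $x_0$, and a transition $l\to l'$ sends the states of $B_l$ that pass its guard into $B_{l'}$. Interval arithmetic always supplies such boxes. The size $|\Gamma|$ is the length of this description, with each $s$ in unary.

Tests, sharp observations and probabilistic branches are weights that are constant on their guards. A draw from a regular density on a bounded interval is a uniform draw followed by an assignment and a weight. Bounded loops are unrolled. While loops and unbounded draws are treated in Section 3.4.

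### 2.2. Semantics

**Definition 3 (likelihood).** A *flow from $l$* is a path $\pi=e_1\cdots e_k$ from $l$ to the final location. Its *likelihood* is the function $h_\pi=K_{e_1}\cdots K_{e_k}1$ on $B_l$. Let $h_l$ be the sum of $h_\pi$ over all flows from $l$.

A *run* is a flow from the initial location together with values for its draws. Let $\mu$ be the measure on runs whose density is the product of the weights met. The *evidence* is its total mass $Z=h_{\rm init}(x_0)$, and the *posterior* is $\mu/Z$.

By inserting identity assignments, we assume that the graph is layered, with depth $n\ge1$. We then multiply every $K_e$ by $2^{-|\Gamma|-1}$. This scales $Z$ by a known factor, preserves the posterior, and ensures that
$$\sum_{e:\,l\to l'}K_e1\le1\quad\text{at every location } l. \tag{1}$$

For nonnegative functions, write $f\approx_{\eta,\zeta}g$ if
$$e^{-\eta}\le\frac{f+\zeta}{g+\zeta}\le e^{\eta}\quad\text{everywhere.}$$
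Equivalently, $f\le e^\eta g+(e^\eta-1)\zeta$ and vice versa. Three rules follow.

- The errors $\eta$ add along a chain of such relations.
- By (1), the relation is preserved by each $K_e$ and by the sum of the $K_e$ at a location.
- If $f_j\approx_{\eta,\zeta'}g_j$, $\omega_j\ge0$ and $\zeta'\sum\omega_j\le\zeta$, then $\sum\omega_jf_j\approx_{\eta,\zeta}\sum\omega_jg_j$.

### 2.3. Condition Propagation and Width

The *condition* $W_\pi$ of a flow from $l$ is the set of states in $B_l$ from which some values of the draws pass all guards of $\pi$. It is the strongest outcome of the propagation in [1, Section 2.5]. By Fourier–Motzkin elimination, it is defined by finitely many linear inequalities.

**Definition 4 (width).** An *$F$-cube* is a set defined by at most $F$ linear inequalities. A family of sets is *irredundant* if each member has a point that lies in no other member.

The graph $\Gamma$ has *$F$-width at most $r$* if every location $l$ has a finite family $\mathcal C_l$ of $F$-cubes such that:

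1. the condition of each flow from $l$ is a union of members of $\mathcal C_l$;
2. every irredundant subfamily of $\mathcal C_l$ has at most $r$ members.

The family $\mathcal C_l$ may be exponentially large. It appears only in the analysis: our algorithm is given neither $\mathcal C_l$ nor $r$.

A finite set of rational hyperplanes, including those bounding $B_l$, divides $B_l$ into *cells* according to signs. A *table* is a nonnegative rational-valued function that is constant on each cell. In fixed dimension the cells can be listed in polynomial time. Each cell contains the average of at most $d+1$ vertices of its closure, which we take as its *representative*.

**Lemma 5 (single flows).** *Let $\Gamma$ have $F$-width at most $r$, and let $\pi$ be a flow.*

*(a) The likelihood $h_\pi$ has order $|\Gamma|$ on $W_\pi$.*

*(b) Given $\eta\in(0,1)$ and $\zeta=2^{-p}$, a table $T_\pi\approx_{\eta,\zeta}h_\pi$ can be computed in time $\mathrm{poly}(|\Gamma|,r,p,1/\eta)$. Its hyperplanes have bit length $\mathrm{poly}(|\Gamma|,p,1/\eta)$.*

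The proof is in Appendix A.1.

## 3. A Hierarchical Inference Algorithm

**Theorem 6 (main theorem).** *Fix $d$ and $F$. Let $\Gamma$ be an affine pCFG with $d$ variables, $F$-width at most $r$ and evidence $Z>0$. Given $\Gamma$ and $\varepsilon\in(0,1)$, a deterministic algorithm computes:*

1. *rationals with $Z^-\le Z\le Z^+\le(1+\varepsilon)Z^-$;*
2. *a sampler that aborts with probability at most $\varepsilon$ and, conditioned on not aborting, returns a run distributed exactly as the posterior.*

*The algorithm, and each call of the sampler, take time $\mathrm{poly}(|\Gamma|,r,1/\varepsilon,\log(1+1/Z))$.*

The algorithm's time is counted in bit operations. The sampler outputs real numbers, so for it we count real arithmetic, comparisons, primitive draws and evaluations of weights at unit cost.

### 3.1. The Total Share of a Family of Flows

In this subsection, $\mathcal C$ is a family of $F$-cubes in $\mathbb R^d$ whose irredundant subfamilies have at most $r$ members.

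**Theorem 7 (total share).** *Let each of $f_1,\dots,f_m$ have order $s\ge1$ on a convex set that is a union of members of $\mathcal C$. Suppose that $g=\sum_jf_j\le U$ and $0<\zeta\le U$. Let $X$ be a nonempty set of rational points of bit length at most $b$. Then*
$$\sum_{j=1}^m\max_{x\in X}\frac{f_j(x)}{g(x)+\zeta}\le(2rsb)^{O(1)}\log_2^2\frac{2mU}{\zeta}.$$

A function of order $s$ cannot fall much on a small copy of its domain, shrunk towards a given point. The next lemma, proved in Appendix A.2, limits how many points can avoid each other's shrunken copies.

**Lemma 8 (separated points).** *Let $0<\theta<1$. For $j=1,\dots,m$, let $C_j\in\mathcal C$, and let $x_j\in C_j$ be a rational point of bit length at most $b$. Put $N_j=(1-\theta)x_j+\theta C_j$. If $x_k\notin N_j$ for all $j\ne k$, then $m\le(2rb/\theta)^{O(1)}$.*

*Proof of Theorem 7.* Let $\sigma_j$ be the $j$-th maximum, attained at $x_j$. The indices with $\sigma_j<1/m$ contribute at most $1$. The others satisfy $\sigma_j\in[1/m,1]$ and $f_j(x_j)\in[\zeta/m,U]$. Divide them into at most $\log_2^2(2mU/\zeta)$ classes of the form
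$$\sigma\le\sigma_j<2\sigma,\qquad\phi\le f_j(x_j)<2\phi .$$

Fix a class, say of size $m'$. For each $j$ in it, choose $C_j\in\mathcal C$ that contains $x_j$ and lies in the domain of $f_j$. Put $\theta=1/(2s)$. Since $(1-\theta)^s\ge1/2$, we have $f_j\ge\phi/2$ on $N_j$.

On the other hand, $g(x_k)\le2\phi/\sigma$ for each $k$ in the class. So $x_k$ lies in at most $4/\sigma$ of the sets $N_j$, including $N_k$.

Join distinct $j$ and $k$ if $x_k\in N_j$ or $x_j\in N_k$. This graph has average degree at most $8/\sigma-2$. By Turán's theorem it has an independent set of size at least $m'\sigma/8$. Lemma 8 bounds that size, and the class contributes at most $2m'\sigma$. ∎

### 3.2. Thinning Control Flows

We choose flows deterministically, by pessimistic estimators [19].

**Lemma 9 (selection).** *Let $Y_1,\dots,Y_m\in[0,1]^X$ be rational vectors, $\bar Y$ a rational convex combination of them, and $\xi\in(0,1)$ rational. For any integer $M\ge4\xi^{-2}\ln(2|X|)$, one can choose $M$ of the vectors, with repetition, whose average is within $\xi$ of $\bar Y$ in every coordinate. The time is polynomial in $M$ and the input length.*

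*Proof.* Choose $j_1,j_2,\dots$ greedily to minimize
$$\sum_{x\in X}\sum_{\pm}\prod_t\Bigl(1\pm\tfrac\xi2\bigl(Y_{j_t}(x)-\bar Y(x)\bigr)\Bigr).$$
Averaging over the next index leaves this quantity unchanged, so it never exceeds $2|X|$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain
$$\tfrac\xi2\Bigl|\sum_t\bigl(Y_{j_t}(x)-\bar Y(x)\bigr)\Bigr|\le\ln(2|X|)+M\xi^2/4\le M\xi^2/2 .\qquad∎$$

**Algorithm 1 (backward thinning).** The parameters are $\eta\in(0,1/2]$ and $\zeta=2^{-p}$. Put $\zeta'=2^{-3n^2}\zeta$. The final location keeps the empty flow with multiplier $1$, and $Q_{\rm final}=1$. Process the other locations $l$ by decreasing depth.

1. For each transition $e:l\to l'$, prefix $e$ to the flows kept at $l'$. This gives $m$ candidates $\pi$, which inherit their multipliers $\omega_\pi$.
2. Compute tables $T_\pi\approx_{\eta,\zeta'}h_\pi$ and put $g=\sum\omega_\pi T_\pi$. Let $X$ be the set of representatives of the cells cut out by all their hyperplanes.
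3. Let $\sigma_\pi$ be the least positive multiple of $1/m$ that is at least $\max_X\omega_\pi T_\pi/(g+\zeta)$. Put $S=\sum\sigma_\pi$.
4. Apply Lemma 9, with $M=O(\xi^{-2}\log(2|X|))$, to
$$Y_\pi=\frac{\omega_\pi T_\pi}{\sigma_\pi(g+\zeta)},\qquad\bar Y=\sum_\pi\frac{\sigma_\pi}{S}Y_\pi,\qquad\xi=\frac{\eta}{2S}.$$
5. Keep each flow chosen $k_\pi\ge1$ times, with the new multiplier $\omega'_\pi=\omega_\pi Sk_\pi/(M\sigma_\pi)$. Put $Q_l=\sum\omega'_\pi T_\pi$.

**Proposition 10.** *If $\Gamma$ has $F$-width at most $r$, then Algorithm 1 runs in time $\mathrm{poly}(|\Gamma|,r,p,1/\eta)$, and $Q_l\approx_{3n\eta,\zeta}h_l$ at every location.*

*Proof.* The candidates are distinct flows, so $m\le2^n$. A multiplier grows by a factor of at most $S/\sigma_\pi\le m^2$ per layer. Hence the multipliers at a location sum to at most $2^{3n^2}$, both before and after thinning. Replacing tables by true likelihoods in either weighted sum therefore gives an $\approx_{\eta,\zeta}$ relation.

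*Accuracy.* Step 4 gives $|Q_l-g|\le\frac\eta2(g+\zeta)$ on $X$. Both functions are constant on cells, so this holds on all of $B_l$. Put $\hat h_l=\sum\omega'_\pi h_\pi$. Then
$$\hat h_l\approx_{\eta,\zeta}Q_l\approx_{\eta,\zeta}g\approx_{\eta,\zeta}\sum_{e:\,l\to l'}K_e\hat h_{l'} .$$
Since $h_l=\sum_eK_eh_{l'}$, each layer adds at most $3\eta$ to the error.

*Size.* Let $g^*=\sum\omega_\pi h_\pi$. We have $T_\pi\le2h_\pi+\zeta'$ and $g+\zeta\ge(g^*+\zeta)/2$. Therefore
$$S\le2+4\sum_\pi\max_X\frac{\omega_\pi h_\pi}{g^*+\zeta}.$$
The points of $X$ have bit length $b=\mathrm{poly}(|\Gamma|,p,1/\eta)$, independently of $m$. Apply Theorem 7, using Lemma 5(a), $U=2^{3n^2}$ and $m\le2^n$. It bounds $S$ by a polynomial in $|\Gamma|$, $r$, $p$ and $1/\eta$.

As $\log|X|=O(b)$, the number $M$ obeys one such polynomial bound at all locations. There are at most twice that many candidates. The bit length of a multiplier grows by $O(\log(2mM))$ per layer. So every step takes polynomial time. ∎

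### 3.3. Data Sampling

*Proof of Theorem 6.* Put $\delta=\varepsilon/(16n)$, $\eta=\delta/(3n)$ and $\lambda=1+2\delta\ge e^\delta$. Run Algorithm 1 with $p=1,2,\dots$, and set
$$Z^-=\frac{Q_{\rm init}(x_0)+\zeta}{\lambda}-\zeta,\qquad Z^+=\lambda\bigl(Q_{\rm init}(x_0)+\zeta\bigr).$$
Proposition 10 gives $Z/\lambda^2-\zeta\le Z^-\le Z\le Z^+$.

Stop when $\zeta\le\delta Z^-$. This happens at the latest when $\zeta\le\delta Z/(2\lambda^2)$. At that point $Z^+=\lambda^2(Z^-+\zeta)\le\lambda^3Z^-\le(1+\varepsilon)Z^-$.

For a location at distance $k$ from the final one, put $H_l=\lambda^{2k}(Q_l+\zeta)$. By (1) and Proposition 10,
$$\sum_{e:\,l\to l'}K_eH_{l'}\le\lambda^{2k-1}(h_l+\zeta)\le H_l .$$

At location $l$ and state $x$, the sampler takes transition $e$ with probability $K_eH_{l'}(x)/H_l(x)$. It aborts with the remaining probability. If $e$ is a draw, it picks $u\in[0,1]$ with density proportional to $H_{l'}(x[i\mapsto u])$. This is a step function with polynomially many steps.

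The ratios of $H$ telescope along a run. Hence completed runs have the law $(1+\zeta)\mu/H_{\rm init}(x_0)$, which is a multiple of the posterior. Its total mass is at least
$$\frac{Z}{\lambda^{2n+1}(Z+\zeta)}\ge\lambda^{-2n-2}\ge1-\varepsilon .\qquad∎$$

**Remark 11.** The last step is self-reducible rejection sampling [20]. Each of its draws is a mixture of domain-restricted draws in the sense of [1]. The hoisting transformation of [21] removes observations from programs without continuous draws, and [1] notes that propagation does not achieve this once such draws are present. Under the hypotheses of Theorem 6, observations can be compiled away up to a rejection probability $\varepsilon$.

### 3.4. While Loops

Let $P$ be a while program with $d$ variables, built from affine assignments, linear tests, probabilistic branches and regular weights that are at most $1$. It may draw from regular densities on bounded intervals, and from the standard normal and exponential laws. Its evidence and posterior are defined by its terminating runs.

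Let $\Gamma_n$ be its unrolling for $n$ commands. A run is *cut off* if it is still going after $n$ commands, or when a normal or exponential draw exceeds $n$ in absolute value. It then jumps to the final location with its current weight. Let $R_n$ be the total weight of the runs cut off.

**Theorem 12 (loops).** *Suppose that $Z>0$ and that, for some $\nu\ge1$, we have $R_n\le2^{1-n/\nu}$ for all $n$. Put $N=\lceil\nu\log_2(48/(\varepsilon Z))\rceil$, and suppose that $\Gamma_1,\dots,\Gamma_N$ have $F$-width at most $r$. Then both conclusions of Theorem 6 hold for $P$, in time $\mathrm{poly}(|P|,N,r,1/\varepsilon)$. For the sampler this is expected time. The algorithm need not know $\nu$.*

The tail condition holds whenever the running time of $P$, with observations ignored, has an exponential tail. The proof is in Appendix A.3.

### 3.5. Discrete Programs over Any Data Domain

Without continuous draws and soft weights, the restrictions on dimension and arithmetic can be replaced by an entailment test.

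**Theorem 13 (discrete programs).** *Let $\Gamma$ be an acyclic graph as above, but over an arbitrary state space, with arbitrary assignments and guards and no draws. Let each weight be a positive rational constant on its guard. Suppose that $Z>0$ and that no location has an irredundant family of more than $r$ flow conditions.*

*Then a randomized algorithm returns an unbiased estimate of $Z$ with variance at most $\varepsilon^2Z^2$, and a sample within total variation $\varepsilon$ of the posterior. It uses $\mathrm{poly}(|\Gamma|,r,1/\varepsilon)$ steps, executions of flows, and tests of the form $W_\pi\subseteq W_{\pi_1}\cup\dots\cup W_{\pi_k}$.*

The proof is in Appendix A.4. As a check, run the subset construction of an automaton with $q$ states on a random word. Each condition says that the current subset meets a given set, so $r\le q$ and the test is a set inclusion. This recovers the approximation scheme for counting accepted words [5].

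## 4. Examples and Limits

**Proposition 14 (programs of small width).**

*(a) Suppose each location has at most $N$ distinct flow conditions, each defined by at most $N$ inequalities. Then the $(2d+1)$-width is $N^{O(1)}$.*

*(b) Add a cost variable $c$ to a program as in (a). Let it be increased only by constants, or by multiples of fresh draws that are added at once and not used again. Let it be tested only by a final observation $c\le\beta$. Then the $(2d+6)$-width is $N^{O(1)}$.*

*(c) Suppose a program repeats rounds of the following form, with coefficients that may change between rounds. A block without draws, with at most $q$ paths counting exits, acts on one variable $x$. Then a draw with support $[0,1]$ is added to $x$, and $x$ is observed to lie in a subinterval of $[0,R]$. The $6$-width is at most $2q(R+1)$.*

*Proof.* (a) A condition is a union of relative interiors of faces of its closure (Appendix A.1). Triangulating the closure writes it as a union of $N^{O(1)}$ relatively open simplices. Each is a $(2d+1)$-cube.

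(b) Intersect each cube from (a) with the box and with a half-space $c+au\le\theta$, where $u$ is the fresh draw and $a$ depends only on the location. For one cube from (a), these sets are nested. An irredundant family contains at most one of them.

(c) Ignore the boxes at first. Just before a draw, a nonempty condition is an interval of length at least $1$ inside $[-1,R]$. An irredundant family of intervals covers each point at most twice, so it has at most $2(R+1)$ members.

At any location, each condition arises from such an interval, or from *true*, by one of at most $q$ fixed operations $J\mapsto G\cap A^{-1}(J)$. Here $G$ includes the box. Such an operation cannot make a redundant family irredundant. Each condition is a box intersected with an interval constraint on $x$ or on $x+u$, so it is a $6$-cube. ∎

Part (a) includes timed programs with a fixed number of clocks, where clocks are reset, compared with integers, and advanced together by draws supported on integer intervals. If the integers are written in unary, there are polynomially many conditions, namely integer zones. Part (b) adds a budget with arbitrary binary costs. Part (c) includes Program 1. All three allow exponentially many flows, and (b) and (c) allow exponentially many distinct conditions.

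Exact evaluation is #P-hard already at width $1$, since it includes the volume of a knapsack polytope [22]. Propagation followed by particle filtering also fails at width $1$.

**Example 15.** Add $n$ uniform draws, with $4\mid n$, and observe that the sum is at least $3n/4$. Let $y$ be the sum of the first $n/4$ draws. Under the posterior, $\mathbb Ey\ge3n/16$ by symmetry. Since $y\le n/4$, the event $y\ge5n/32$ has posterior probability at least $1/3$.

Every choice of the first $n/4$ draws can be completed to a successful run. Propagation and domain restriction therefore leave these draws unchanged and equally weighted. By Hoeffding's inequality, the probability that any of $J$ particles has $y\ge5n/32$ is at most $Je^{-n/128}$.

**Proposition 16 (limits).** *Consider approximating $Z$ within a factor of $2$.*

*(a) It is NP-hard for affine pCFGs with one variable, even if at each location the union of all flow conditions is a single interval.*

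*(b) Under the exponential time hypothesis, it has no algorithm with time $f(d)|\Gamma|^{o(d)}$, even at $2d$-width $1$.*

*(c) If the assignment $x:=x^2$ is allowed, it is NP-hard with one variable and $2$-width $1$.*

The proof is in Appendix A.5. Part (a) gives a precise sense in which the two ideas of [1] need each other: simple conditions certify tractability when taken flow by flow, and do not when merged. We leave open whether Theorem 6 holds when the cubes in Definition 4 may have polynomially many inequalities.

## Appendix A. Omitted Details

### A.1. Proof of Lemma 5

Write $\pi=e\pi'$. Let $h,W$ and $h',W'$ be the likelihoods and conditions of $\pi$ and $\pi'$. We omit the constant scaling factor of $K_e$ from the formulas.

**Order.** We use induction on the flow. An assignment preserves the order, and a weight adds its own. For a draw, let $h'$ have order $s$, let $x,z\in W$, and choose $v\in[0,1]$ with $z[i\mapsto v]\in W'$. The substitution $u\mapsto(1-t)u+tv$ gives
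$$h((1-t)x+tz)\ge(1-t)\int_0^1h'\bigl((1-t)\,x[i\mapsto u]+t\,z[i\mapsto v]\bigr)\,du\ge(1-t)^{s+1}h(x).$$
So a draw adds $1$, and the total is at most $|\Gamma|$. This proves (a).

**Computing the closure.** The pairs (state, draws) that pass all guards of $\pi$ are the solutions of a bounded linear system of polynomial size. Linear programming decides whether there are any. If not, take $T_\pi=0$.

Otherwise, weakening the strict inequalities gives the closure of the solution set, and this closure projects onto $\overline W$. Hence the vertices of $\overline W$ have bit length $\mathrm{poly}(|\Gamma|)$. It also follows that $\overline W$ is obtained from $\overline{W'}$ by one propagation step with the weakened guard.

A minimal family of cubes from $\mathcal C_l$ with union $W$ is irredundant. So $\overline W$ has at most $2^Fr$ vertices, and the same holds for every suffix of $\pi$. In fixed dimension we can therefore compute these polytopes successively in polynomial time. After each step we pass to the vertices, and from them to defining inequalities of bit length $\mathrm{poly}(|\Gamma|)$.

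An affine function that is nonnegative on $\overline W$ either vanishes on a given face or is positive on its relative interior. Thus $W$ is a union of relative interiors of faces of $\overline W$, including the relative interior of $\overline W$ itself.

**A Lipschitz bound.** We claim that $h$ is $L$-Lipschitz on $W$, with $L=2^{\mathrm{poly}(|\Gamma|)}$. The induction is immediate for assignments and weights, since $h'\le1$.

For a draw and $x\in W$, the value $h(x)$ is the integral of $h'$ over a nonempty interval. Its endpoints are a maximum and a minimum of affine functions of $x$, read off from $\overline{W'}$ and from $0\le u\le1$. Their coefficients have polynomial bit length. So a draw increases the Lipschitz constant by an additive $2^{\mathrm{poly}(|\Gamma|)}$.

**Cells on which $h$ is nearly constant.** Write $\overline W=\{x:a(x)\ge0\text{ for all }a\in\mathcal A\}$, and let $c$ be the average of its vertices. Each $a\in\mathcal A$ either vanishes on $\overline W$ or satisfies $a(c)\ge\kappa=2^{-\mathrm{poly}(|\Gamma|)}$. Let $\Delta\ge1$ bound the diameter of $B_l$. Put
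$$\eta'=\frac\eta{2n},\qquad q=\Bigl\lceil\frac{4|\Gamma|}{\eta'}\Bigr\rceil,\qquad\gamma=\min\Bigl(\frac1q,\frac{\eta'\zeta}{2L\Delta}\Bigr),\qquad\tau=\frac{\gamma\kappa}2 .$$

Use the hyperplanes $a=j2^k\tau$ for $a\in\mathcal A$ and $0\le j\le2q$. Here $k$ runs from $0$ until $2^k\tau$ exceeds the maximum of $a$ on $B_l$. There are polynomially many of them, and $W$ is a union of cells.

Let $x,y$ lie in one cell inside $W$. The spacing of the thresholds gives $a(y)\ge(1-1/q)a(x)-\tau$. Put $y'=(1-\gamma)y+\gamma c$. For each $a$ that does not vanish on $\overline W$,
$$a(y')\ge(1-1/q)^2a(x)-\tau+\gamma\kappa>(1-2/q)\,a(x).$$
Hence $y'=(1-2/q)x+(2/q)z$ for some $z$ in the relative interior of $\overline W$.

By (a), $h(y')\ge e^{-\eta'}h(x)$. By the Lipschitz bound, $h(y)\ge h(y')-\eta'\zeta/2$. Together these give
$$h(y)+\zeta\ge e^{-\eta'}(h(x)+\zeta).$$
On cells outside $W$, the function $h$ is zero.

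**The table.** Start with the table $1$ for the empty flow. Given $T_{\pi'}$, evaluate $K_eT_{\pi'}$ at the representative of each cell. For a draw, this is the integral of an explicit step function. Store the result as a nonnegative dyadic number with additive error at most $\eta'\zeta/2$.

Each transition adds $\eta'$ to the error for rounding, and $\eta'$ for variation within a cell. The total is at most $2n\eta'=\eta$. ∎

### A.2. Proof of Lemma 8

We use the following theorem [8, Theorem 1.3].

> Any two finite multisets of vectors in $\mathbb R^D$ have sub-multisets, each containing at least a fraction $2^{-(D+1)}$ of the vectors, such that the inner products between the two are all nonnegative or all negative.

Let $C_j$ be defined by affine functions $\alpha_{j,1},\dots,\alpha_{j,F}$, each required to be positive or nonnegative. Then $N_j$ is defined in the same way by the functions $\alpha_{j,i}-(1-\theta)\alpha_{j,i}(x_j)$.

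Call a set of indices *private* if $x_k\notin C_j$ for all distinct $j,k$ in it. A private set has at most $r$ elements.

Call a sequence of indices an *$i$-chain* if, whenever $k$ precedes $j$,
$$\alpha_{j,i}(x_j)>0\quad\text{and}\quad0\le\alpha_{j,i}(x_k)\le(1-\theta)\,\alpha_{j,i}(x_j). \tag{2}$$

**Chains are short.** Let $y_1,y_2,\dots$ be the points of a chain, and let $P_t$ be the convex hull of the first $t$. Suppose that $P_{t-1}$ and $P_t$ have the same dimension. Let $\alpha$ be the function that (2) assigns to $y_t$. It is nonnegative and nonconstant on $P_t$.

The set $(1-\theta)y_t+\theta P_t$ lies in $P_t$, and $\alpha\ge(1-\theta)\alpha(y_t)$ on it. The opposite inequality holds on $P_{t-1}$. Measuring volume in the common affine hull, we get
$$\operatorname{vol}P_{t-1}\le(1-\theta^d)\operatorname{vol}P_t .$$
These volumes lie between $2^{-O(b)}$ and $2^{O(b)}$, and the dimension increases at most $d$ times. So every chain has length at most $E=O(b\theta^{-d})$.

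**Homogeneous pairs.** Put $c=4F(d+2)+2$. Let $I$ be a set of at least two indices, and split it into two parts of size at least $|I|/3$.

For $j$ in one part and $k$ in the other, we test whether $x_k$ satisfies the $i$-th inequality of $C_j$, and whether it satisfies that of $N_j$. Counting both directions, there are $4F$ tests. On our finite set of points, a strict inequality is equivalent to a slightly shifted weak one. So each test asks whether an inner product in $\mathbb R^{d+1}$ is nonnegative.

Apply the quoted theorem $4F$ times. We obtain disjoint nonempty sets $I',I''\subseteq I$, each of size at least $2^{-c}|I|$, between which every test has a constant outcome. There are two cases.

1. We have $x_k\notin C_j$ in both directions. Then a private subset of $I'$ and a private subset of $I''$ have a private union.
2. After exchanging names if necessary, $x_k\in C_j$ for all $k\in I'$ and $j\in I''$. Since $x_k\notin N_j$, there is one $i$ such that the $i$-th inequality of $N_j$ fails at $x_k$ for all these pairs. This gives (2), whether that inequality is strict or weak. So an $i$-chain in $I'$ followed by an $i$-chain in $I''$ is an $i$-chain.

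**Conclusion.** We finish with the usual product argument for homogeneous pairs, as in [8]. Let $u_0(I)$ be the largest size of a private subset of $I$. Let $u_i(I)$ be the largest length of an $i$-chain in $I$, and put $u=u_0u_1\cdots u_F$.

Every factor is monotone in $I$. In either case above, one factor at $I$ is at least the sum of its values at $I'$ and $I''$. Hence $u(I)\ge u(I')+u(I'')$.

Singletons have $u=1$, so induction gives
$$u(I)\ge2\,(2^{-c}|I|)^{1/c}=|I|^{1/c}.$$
Since $u\le rE^F$, we conclude that $m\le(rE^F)^c$. ∎

### A.3. Proof of Theorem 12

The normal density on $[-n,n]$ and the exponential density on $[0,n]$ are regular weights of order $O(n^2)$. The cut-off branch carries the tail probability as a constant weight. So $\Gamma_n$ is an affine pCFG of size $\mathrm{poly}(|P|,n)$.

Let $Z_n$ be its evidence. Rejecting the cut-off runs gives a pCFG with evidence $Z_n-R_n$ and no greater width. As the weights of $P$ are at most $1$,
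$$Z_n-R_n\le Z\le Z_n .$$

**Bounds.** Put $t=\varepsilon/16$. For $n=1,2,\dots$, use Proposition 10 to compute $Z^-$ and $Z^+$ with
$$(1-t)(Z_n-R_n)-2^{-n}\le Z^-\le Z_n-R_n,\qquad Z_n\le Z^+\le(1+t)Z_n+2^{-n}.$$
Stop when $Z^+\le(1+\varepsilon/2)Z^-$.

At $n=N$ we have $R_n+2^{-n}\le tZ$. This gives $Z^-\ge(1-2t)Z$ and $Z^+\le(1+3t)Z$, so the search stops by then.

**Sampler.** Apply Theorem 6 with $\varepsilon/2$ to the last $\Gamma_n$, whose evidence is at least $Z\ge2^{-N}$. If it returns a cut-off run, resume $P$, first drawing the tail value if a draw caused the cut. At each later weight $w$, continue with probability $w(x)$ and otherwise abort.

Completed runs then have a law proportional to the posterior of $P$. Its mass is at least $(1-\varepsilon/2)Z/Z_n\ge1-\varepsilon$.

For $k\ge n$, the probability of still running after $k$ commands is at most $\min(1,R_k/Z)$. These probabilities sum to $O(N)$, which bounds the expected extra time. ∎

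### A.4. Proof of Theorem 13

Here $h_\pi=p_\pi\mathbf 1_{W_\pi}$ for a constant $p_\pi$. Form candidates as in Algorithm 1, discard those with empty conditions, and put $g=\sum\omega_\pi h_\pi$.

**Shares.** We bound shares by peeling, as in [7, 23]. Group the candidates by $\lfloor\log_2(\omega_\pi p_\pi)\rfloor$. From each group, repeatedly remove a minimal set of flows whose conditions cover those of all remaining flows in the group. Entailment tests find such a set, and it has at most $r$ members.

If $\pi$ is removed in round $j$, each state of $W_\pi$ satisfies at least $j$ conditions in its group. Hence $\omega_\pi h_\pi\le\sigma_\pi g$, where $\sigma_\pi=\min(1,2/j)$. Each group contributes $O(rn)$ to $S=\sum\sigma_\pi$.

**Resampling.** Let $V$ be the number of locations and $M=\lceil2SV/\varepsilon^2\rceil$. If $m\le M$, keep all candidates. Otherwise draw $M$ of them independently with probabilities $\sigma_\pi/S$, and reweight as in Step 5.

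A surviving multiplier changes by a factor between $2^{-n}$ and $4^n$ per layer. So there are polynomially many groups, and $M$ is polynomial.

**Variance.** Let $A_t$ be the estimate that would result if thinning stopped after $t$ locations, so that $A_0=Z$. Let $l$ be the next location, and let $\rho$ be the weighted measure of the states in which runs reach $l$.

Thinning at $l$ replaces the term $I=\int g\,d\rho\le A_t$ by an average of $M$ independent variables in $[0,SI]$ with mean $I$. Thus $(A_t)$ is a martingale, and
$$\mathbb E[A_{t+1}^2\mid\text{past}]\le\Bigl(1+\frac{\varepsilon^2}{2V}\Bigr)A_t^2 .$$
The final estimate $\hat Z$ therefore has variance at most $(e^{\varepsilon^2/2}-1)Z^2\le\varepsilon^2Z^2$.

**Sampling.** The measure $\hat\mu(\pi)=\omega_\pi h_\pi(x_0)$ on the flows kept at the initial location has expectation $\mu$. Sample from $\hat\mu/\hat Z$, and report failure if $\hat Z=0$. The total variation error is at most $\mathbb E|1-\hat Z/Z|\le\varepsilon$. ∎

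### A.5. Proof of Proposition 16

Let $a_1,\dots,a_n$ and $T$ be a Subset Sum instance of positive integers, with $T\le A=\sum a_i$.

(a) Starting from $x=0$, add each $a_i$ with probability $1/2$. Then skip with probability $2^{-n-3}$, and otherwise observe $x=T$. At each location, the union of the conditions is the whole box or one point. If the instance has a solution, then $Z\ge2^{-n}$. Otherwise $Z=2^{-n-3}$.

(b) Take a graph on $\{1,\dots,N\}$ with at least one edge. Set each of $x_1,\dots,x_d$ to $v/N$ for an independent uniform vertex $v$. For each pair $i<j$, pick a uniform ordered edge $(a,b)$ and apply the weight
$$(1-|x_i-a/N|)^s\,(1-|x_j-b/N|)^s,\qquad s=N\lceil d^2\ln N+2\rceil .$$
This weight has order $2s$ on $[0,1]^d$, and every flow condition equals that box.

If there is a $d$-clique, then $Z\ge N^{-d^2}$. Otherwise every run has a factor of at most $(1-1/N)^s$, so $Z\le e^{-2}N^{-d^2}$. The exponential time hypothesis excludes time $f(d)N^{o(d)}$ for $d$-Clique [24].

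(c) Starting from $x=-T/A$, add each $a_i/A$ with probability $1/2$. Set $x:=1-x^2/2$. Then square $x$ a further $k$ times, where $k$ is least with $2^k\ge2A^2(n+3)$. Finally apply the weight $x$ with guard $0\le x\le1$.

With $[0,1]$ as the last box, every flow condition is the whole box at its location. If the instance has a solution, then $Z\ge2^{-n}$. Otherwise $Z\le\exp(-2^k/(2A^2))\le2^{-n-3}$. ∎
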